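# The Cost of Out-of-Order Packets in Delay-Preserving Symbolic Abstractions of Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models allow networked control systems (NCS) to be verified and controlled against logical specifications. The known models that cover out-of-order arrivals store every packet in flight, so their size is exponential in the number $N$ of sampling periods in the maximal delay. This work determines how far that size can be reduced among approximately bisimilar models which, like the known ones, match both inputs and delays. The maximal delay is fixed in seconds. The plant has finitely many inputs, is exponentially incrementally stable on a compact invariant set, and has an equilibrium that some input disturbs. If the actuation delay ranges over $\Delta+1$ consecutive values, then for small precision $\varepsilon$ and $N\ge1/\varepsilon$ the smallest such model has
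$$\exp\Theta\big(\ln N+\varepsilon^{-1}\ln^{3/2}(2+\varepsilon\Delta)\big)$$
states. The lower bound needs no stability. For fixed $\varepsilon$ and $\Delta\ge N^{\alpha}$, $\alpha>0$, the optimum is $N^{\Theta(\sqrt{\ln N})}$. It is polynomial in $N$ if packets arrive in order.

## 1. Introduction

In an NCS, control packets reach the actuator after time-varying delays. A packet can overtake its predecessors, which are then rejected on arrival. Zamani, Mazo, Khaled, and Abate [ZMKA18] showed how to turn a symbolic model of the plant into a symbolic model of such an NCS. Their treatment of out-of-order arrivals and message rejection is a main difference from the approach of [BPD19], where a transmission starts only after the previous loop iteration has ended.

The model of [ZMKA18] records the last $N$ inputs and their delays. With input set $\mathsf U$ it has at least $|\mathsf U|^N$ reachable states. The later constructions [KRZ16, KRZ18] keep this register. For a given network, the size therefore grows exponentially with the sampling rate.

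In this article we determine how much of the register is needed. We keep the property established in the proofs of [ZMKA18]: the model and the NCS have close outputs when they receive the same inputs and suffer the same delays. We call such models *delay-preserving*. For plants with finitely many inputs and a maximal delay fixed in seconds, we prove three results.

1. For exponentially incrementally stable plants on a compact invariant set, $\exp O(\ln N+\varepsilon^{-1}\ln^{3/2}(2+\varepsilon\Delta))$ states suffice.
2. For every plant with an equilibrium that some input disturbs, this exponent is necessary up to a constant factor, when $\varepsilon$ is small and $N\ge1/\varepsilon$.
3. Under the assumptions of both results, the optimal exponent drops to $\Theta(\ln N+\varepsilon^{-1})$ if overtaking is excluded.

The upper bounds also hold for the approximate and alternating approximate bisimulations in which the results of [ZMKA18] are stated. The lower bounds use delay preservation.

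## 2. Notations and Basic Concepts

### 2.1. Notations

We write $[a;b]=[a,b]\cap\mathbb Z$ and use $\|\cdot\|$ for the infinity norm. The symbol $|\cdot|$ also denotes the cardinality of a set or the length of an interval. A *dyadic interval of level $j$* is a set $I=(i2^j,(i+1)2^j]$ with $i,j\in\mathbb N_0$. Its left and right halves are $I^-$ and $I^+$.

### 2.2. Control systems

The plant $\Sigma$ is a forward complete system $\dot\xi=f(\xi,\upsilon)$ on $\mathbb R^n$, with a finite input set $\mathsf U$ and a set $\mathsf D$ of initial states. Each $f(\cdot,u)$ is Lipschitz on compact sets. The trajectory from $x$ under a piecewise constant input $\upsilon$ is $\xi_{x\upsilon}$. We use two assumptions.

**(A1)** The set $\mathsf D$ is compact and forward invariant, and there are $\kappa\ge1$ and $\lambda>0$ such that $\|\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\|\le\kappa e^{-\lambda t}\|x-x'\|$ for all $x,x'\in\mathsf D$, all $\upsilon$, and all $t\ge0$.

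**(A2)** There are $x^\circ\in\mathsf D$ and $a_0,a_1\in\mathsf U$ with $f(x^\circ,a_0)=0\ne f(x^\circ,a_1)$.

For two inputs $\upsilon,\upsilon'$ and $u\in\mathsf U$, put $R_u(t)=\int_0^t(\mathbf 1_{\{\upsilon=u\}}-\mathbf 1_{\{\upsilon'=u\}})$. Part (a) of the next lemma is a standard averaging estimate; see, e.g., [SBD12].

**Lemma 2.1.**

(a) *Under (A1), for every $T_1$ there is $C_1$ such that, for all $x\in\mathsf D$ and $t\le T_1$,*
$$\|\xi_{x\upsilon}(t)-\xi_{x\upsilon'}(t)\|\le C_1\max_{u}\max_{s\le t}|R_u(s)|.$$

(b) *Under (A2), there are $T_0,c_0>0$ with the following property. If $\upsilon,\upsilon'$ take values in $\{a_0,a_1\}$, $t\le T_0$, and $|R_{a_1}(t)|=\max_{s\le t}|R_{a_1}(s)|$, then*
$$\|\xi_{x^\circ\upsilon}(t)-\xi_{x^\circ\upsilon'}(t)\|\ge c_0|R_{a_1}(t)|.$$

All proofs are collected in the Appendix.

## 3. Systems & Approximate Equivalence Notions

A *system* consists of states, initial states, labelled transitions, and an output map into $\mathbb R^n$. Here a label $(u,d,d')$ consists of an input, a controller-to-actuator delay, and a sensor-to-controller delay. The following is approximate bisimulation of labelled systems [GP07].

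**Definition 3.1.** A relation between the states of two systems is a *delay-preserving $\varepsilon$-approximate bisimulation* if:

- (i) each initial state of either system is related to an initial state of the other;
- (ii) the outputs of related states are at distance at most $\varepsilon$;
- (iii) from related states, each transition of either system is matched by a transition of the other with the same label and a related target.

If the delays are erased from the labels, such a relation is both an approximate and an alternating approximate bisimulation in the sense of [ZMKA18]. It also matches each input with itself, as Subsection 5.1 of that paper requires.

**Remark 3.2.** A delay-preserving model remains valid when the delays are constrained by a scheduler or by an assumption in the specification. Delay preservation is also forced when specifications can observe the last packet. Indeed, suppose the last label is appended to the output and must be matched exactly. Then any ordinary approximate bisimulation becomes delay-preserving once each abstract transition is labelled by that component of its target.

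## 4. Models of Networked Control Systems

We use the system $S(\widetilde\Sigma)$ of [ZMKA18, Section 4], with the plant state as output. Fix $T>0$, let $N\ge2$, and let the sampling time be $\tau=T/N$. In sampling periods, the delay bounds are
$$N^{\rm ca}_{\max}=N,\qquad N^{\rm ca}_{\min}=N-\Delta\ge1,\qquad 1\le N^{\rm sc}_{\min}\le N^{\rm sc}_{\max}\le N.$$
Each transition is labelled by its input and the two delays that it enters into the state. A state and a label determine at most one successor.

The runs are as follows. An initial state is given by $x_0\in\mathsf D$ and $u_{-1}\in\mathsf U$, and we set $u_i=u_{-1}$ and $d_i=N$ for $i<0$. Transition $k\ge0$ has label $(u_k,d_k,d'_k)$. During *step $k$*, the interval $[k\tau,(k+1)\tau)$, the plant receives
$$v_k=u_{i(k)},\qquad i(k)=\max\{i: i+d_i\le k\}.\tag{4.1}$$
The output after $k$ transitions is $\xi(k\tau)$.

The sensor delays matter only during start-up: $u_k=u_{k-1}$ is required until a measurement reaches the controller. This takes at most $N$ steps and is tracked by a countdown with at most $N+1$ values, updated from the $d'_k$. Afterwards every label is enabled.

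An *$\varepsilon$-abstraction* is a finite system related to $S(\widetilde\Sigma)$ as in Definition 3.1.

## 5. Optimal Symbolic Models for NCS

We now state the main results. Their constants depend only on $\Sigma$, $\mathsf D$, and $T$. Put
$$\mathcal E(\varepsilon,N,\Delta)=\ln N+\varepsilon^{-1}\ln^{3/2}(2+\varepsilon\Delta).$$

**Theorem 5.1.** *Assume (A1). There is $C$ such that, for all $\varepsilon\in(0,1]$ and all delay bounds as in Section 4, the NCS has an $\varepsilon$-abstraction with at most $\exp(C\,\mathcal E(\varepsilon,N,\Delta))$ states and one successor per enabled label.*

**Theorem 5.2.** *Assume (A2). There are $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all delay bounds as in Section 4 with $N\ge1/\varepsilon$, every $\varepsilon$-abstraction has at least $\exp(c\,\mathcal E(\varepsilon,N,\Delta))$ reachable states.*

The *in-order* NCS is obtained by enabling only labels with $k+d_k\ge k-1+d_{k-1}$.

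**Corollary 5.3.** *For the in-order NCS, both theorems hold with $\mathcal E$ replaced by $\ln N+\varepsilon^{-1}$.*

### 5.1. Summaries of message rejection

By (4.1), a new packet overwrites the scheduled input from its arrival time onwards. We isolate this operation.

A *write* on $(0,m]$, $m\in\mathbb N$, is a pair $(c,p)\in\{0,1\}\times[0;m]$. It sets the content of $(p,m]$ to $c$. Starting from content $0$, a word $\omega$ of writes produces a content $\varphi_\omega:(0,m]\to\{0,1\}$. Let $F_\omega(y)=\int_0^y\varphi_\omega$.

**Definition 5.4.** An *$(m,\theta)$-summary* is a deterministic automaton reading writes with the following property. If two words $\omega,\omega'$ of the same length, at most $2m$, lead to the same state, then $|F_\omega(y)-F_{\omega'}(y)|\le\theta m$ for all $y\in[0,m]$.

**Proposition 5.5.** *For $0<\theta\le1/2$ there is an $(m,\theta)$-summary with at most $\exp(C\theta^{-1}\ln^{3/2}(2+\theta m))$ states, where $C$ is absolute.*

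**Proposition 5.6.** *If $\theta\le2^{-26}$ and $\theta m\ge8$, the state set $Q$ of every $(m,\theta)$-summary satisfies*
$$\ln|Q|\ge2^{-29}\theta^{-1}\lfloor\log_8(\theta m)\rfloor^{3/2}.$$

## 6. Space Complexity Analysis

In [ZMKA18], size means the number of transitions. The model of Theorem 5.1 has at most $|\mathsf U|N^2$ transitions per state, and every reachable state of an $\varepsilon$-abstraction has at least one. Our estimates therefore hold for that measure too.

The state count in [ZMKA18] contains the factor $|\mathsf U|^N(\Delta+1)^N$. Under (A1), (A2), and for fixed $\varepsilon\le\varepsilon_0$, the optimal size behaves as follows as $N\to\infty$.

| Actuation channel | Optimal size |
|---|---|
| In order, any $\Delta$ | $N^{\Theta(1)}$ |
| Out of order, $\ln(2+\Delta)=O(\ln^{2/3}N)$ | $N^{\Theta(1)}$ |
| Out of order, $\Delta\ge N^\alpha$ with $\alpha>0$ fixed | $N^{\Theta(\sqrt{\ln N})}$ |

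For out-of-order channels, the condition in the second row is also necessary for polynomial size.

The exponent $3/2$ has an informal explanation. Overtaking can occur on $J\approx\ln(\varepsilon\Delta)$ nested scales. The errors from different scales add, so each scale may use a relative error of about $\varepsilon/J$. The local frequency of an input is a bounded martingale across scales, so its typical increment is at most of order $J^{-1/2}$. Resolving such increments to accuracy $\varepsilon/J$ takes about $\sqrt J/\varepsilon$ bits per scale, and all $J$ scales must be stored at once.

## 7. Example

Consider $\dot\xi=-\xi+\upsilon$ with $\mathsf U=\{0,1\}$, $\mathsf D=[0,1]$, and $T=1$. Assumption (A1) holds with $\kappa=\lambda=1$, and (A2) holds with $x^\circ=0$. Fix a small $\varepsilon$ and take $\Delta=\lfloor\sqrt N\rfloor$.

The delay varies by at most $N^{-1/2}$ seconds, which tends to zero. Nevertheless, the smallest $\varepsilon$-abstraction has $N^{\Theta(\sqrt{\ln N})}$ states. If a buffer prolongs all delays to $N$, as proposed in [ZMKA18, Subsection 6.2], the optimum becomes polynomial. The register construction has at least $2^N$ states in both cases.

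## 8. Relationship to Adjacent Work

The closest results are [ZMKA18], its version for feedback refinement relations [KRZ16], and the tool [KRZ18], which encodes the same registers by binary decision diagrams. Symbolic models of time-delay systems [PPDT10] approximate functional states by splines and do not model message rejection. We know of no earlier subexponential construction, or superpolynomial lower bound, for the abstractions considered here.

Several ingredients come from streaming algorithms. Additive approximation of sums over a sliding window of length $N$ takes $\Theta(\varepsilon^{-1}+\log N)$ bits [BEFK16], which parallels Corollary 5.3. Labelling a state by the extreme counts compatible with it is the starting point of the counting lower bounds in [ABJ+22, Wan24]. Our construction follows the merge-and-reduce scheme [BS80], with geometrically growing tolerances as in summaries for biased quantiles [ZW07]. A recursive adversary for comparison-based quantile summaries appears in [CV20]; Proposition 5.6 applies to arbitrary automata. The expression $\varepsilon^{-1}\log^{3/2}(\varepsilon n)$ also occurs as an upper bound for a different, randomized problem [CKL+23].

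The compression step uses the taut string, or total variation regularization [MvdG97], and the metric entropy of convex functions [Bro76]. It exploits the principle that a Lipschitz function is nearly affine on most scales [Jon90]. One estimate in the lower bound is a simple form of the weak-type inequality for martingale square functions [Bur66].

## 9. Discussion and Conclusions

Under (A1) and (A2), we have determined the logarithm of the optimal size of delay-preserving symbolic models up to constant factors, for small $\varepsilon$ and $N\ge1/\varepsilon$. The exponential dependence on the sampling rate can be removed, but out-of-order arrivals rule out polynomial size in general.

The results are asymptotic, and the constants have not been optimized. The construction uses the plant dynamics, not merely a given abstraction of the plant. We claim no lower bound for relations that may answer one delay with another, for decision diagrams, or for controller memory.

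## Appendix

### A.1. Proof of Lemma 2.1

Let the trajectories $\xi,\xi'$ stay in a compact set on which $f$ is bounded by $B$ and is $Z$-Lipschitz in the state. Put $e=\xi-\xi'$ and $\rho=\max_u\max_{s\le t}|R_u(s)|$. Integration by parts gives
$$e(t)=\int_0^t\big(f(\xi,\upsilon)-f(\xi',\upsilon)\big)+\sum_u\Big(f(\xi'(t),u)R_u(t)-\int_0^tR_u(s)\tfrac{d}{ds}f(\xi'(s),u)\,ds\Big).$$
The derivatives are bounded by $ZB$. Gronwall's inequality yields $\|e(s)\|\le C_1\rho$ for $s\le t\le T_1$, with $C_1=|\mathsf U|B(1+ZT_1)e^{ZT_1}$. This proves (a).

For (b), use the closed unit ball around $x^\circ$ and take $T_1=1$ and $T_0\le\min\{1,1/B\}$. Since $R_{a_0}=-R_{a_1}$, the same identity gives
$$\|e(t)-f(x^\circ,a_1)R_{a_1}(t)\|\le Z(C_1+4B)T_0\,\rho.$$
Put $c_0=\|f(x^\circ,a_1)\|/2$ and decrease $T_0$ until the right side is at most $c_0\rho$. ∎

### A.2. A compression lemma

Fix $0<\delta\le\gamma\le1/4$. For functions with values in $[-1,1]$, define
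$$\Phi(h,g;I)=\Big|\int_I(h-g)\Big|+\gamma\int_I(h^2-g^2).$$
The second term can be negative, so a loss of energy can pay for an error. The quantity $\Phi$ is subadditive over adjacent intervals, is at most $3|I|$, and satisfies $\Phi(h,g;I)\le\Phi(h,v;I)+\Phi(v,g;I)$.

Let $\mathcal D$ be a set of finite sequences. A *piece of scale $s$* is a step function on consecutive left-open intervals of length $s$, called *cells*, whose values form an element of $\mathcal D$.

**Lemma A.1.** *Let $L_0=\lceil16/\delta\rceil$. There is a set $\mathcal D$ of sequences with entries in $[-1,1]$ and lengths in $[4/\gamma,L_0]$, with $\ln|\mathcal D|=O((\gamma\delta)^{-1/2})$, such that the following holds. For all $b\in\mathbb R$, $w>0$, and measurable $g:(b,\infty)\to[-1,1]$, some concatenation $h$ of pieces of scales $w,2w,4w,\dots$ satisfies*
$$\Phi(h,g;(b,y])\le\delta(y-b)+10w-4s(y)\qquad(y>b),$$
*where $s(y)$ is the length of the cell containing $y$.*

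*Proof.* We use Bronshtein's theorem [Bro76]: for $0<\rho\le1$, the convex $1$-Lipschitz functions $[0,1]\to[-1,1]$ can be covered by $\exp O(\rho^{-1/2})$ balls of radius $\rho$ in the supremum norm.

Put $V=8/\gamma$ and identify sequences with step functions having unit cells. Let $\mathcal K_\ell$ consist of the $v\in[-1,1]^\ell$ of total variation at most $V+2$. The primitive of such a $v$ is a difference of two convex $(V+3)$-Lipschitz functions vanishing at $0$. By rescaling, $\mathcal K_\ell$ has a subset $\mathcal D_\ell$ of size $\exp O(\sqrt{\ell V})$ whose primitives form a $1/8$-net for those of $\mathcal K_\ell$. Let $\mathcal D$ be the union of the $\mathcal D_\ell$ over $4/\gamma\le\ell\le L_0$.

We first take $b=0$ and construct one piece of scale $1$. Let $g_i=\int_{i-1}^ig$, and let $v\in\mathbb R^{L_0}$ minimize
$$\tfrac12\sum_i(v_i-g_i)^2+\sum_i|v_{i+1}-v_i|.$$
The minimizer is unique, and clipping to $[-1,1]$ increases neither sum. Hence $|v_i|\le1$.

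Put $R(y)=\int_0^y(v-g)$. The optimality conditions say that $R(L_0)=0$ and that, for $1\le i<L_0$,
$$|R(i)|\le1,\qquad R(i)(v_{i+1}-v_i)=|v_{i+1}-v_i|.$$
In particular $|R|\le2$. Let $V_i=\sum_{j<i}|v_{j+1}-v_j|$. For $y\in(i-1,i]$, summation by parts gives
$$\int_0^y(v^2-g^2)\le2\int_0^yv(v-g)=2v_iR(y)-2V_i.$$
Thus $\Phi(v,g;(0,y])\le3-2\gamma V_i$.

Let $\ell$ be the first index with $V_\ell\ge V$, or $L_0$ if there is none. Jumps are at most $2$, so $\ell\ge4/\gamma$ and $(v_1,\dots,v_\ell)\in\mathcal K_\ell$. Choose $h\in\mathcal D_\ell$ whose primitive is within $1/8$ of that of $v$. Another summation by parts gives, for $y\le\ell$,
$$\Phi(h,v;(0,y])\le\tfrac18+\tfrac\gamma8(2V+6)<3.$$
Since $2\gamma V=16$ and $\delta L_0\ge16$, in either case for $\ell$ we obtain
$$\Phi(h,g;(0,y])\le6\quad(y\le\ell),\qquad\Phi(h,g;(0,\ell])\le\delta\ell-10.$$

Apply this construction successively at scales $w,2w,\dots$. The scales preceding a piece of scale $s$ sum to $s-w$. For $y$ in that piece, subadditivity gives the bound $\delta(y-b)-10(s-w)+6s$, as required. ∎

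### A.3. Proof of Proposition 5.5

Group the writes into *batches* of $\beta=\lceil1/\theta\rceil$. Let $J\ge0$ be least with $2^J\beta\ge2m$, so that $J+1=O(\ln(2+\theta m))$. Put $\gamma=\theta/3$ and $\delta=\gamma/(J+1)$. Let $\psi=2\varphi_\omega-1$, where $\omega$ is the word read so far.

**The automaton.** It stores the number of writes read, up to $2^J\beta$, the net effect of the current batch, and a list of consecutive cells. Each cell $\Gamma$ has a value and a *rank* $r(\Gamma)$. The values define a function $g$. Initially the list consists of a dummy cell $(-\gamma m,0]$ of rank $J$.

For a cell $\Gamma$ with right endpoint $b$, the operation $\mathrm{Compress}(h,\Gamma,j)$ applies Lemma A.1 to $h|_{(b,m]}$, extended by zero, with
$$w=2^{\,j-r(\Gamma)-5}|\Gamma|.\tag{A.1}$$
It replaces all cells to the right of $\Gamma$ by the resulting cells that meet $(b,m]$, and gives them rank $j$.

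At the end of batch $i$, let $p$ be its least position, with $p=0$ for $i=1$. The stored batch determines $\psi$ on $(p,m]$. The automaton then does the following.

1. It performs $\mathrm{Compress}(\psi,\Gamma,0)$, where $\Gamma$ contains $p$.
2. For $j=1,2,\dots$, as long as $2^j$ divides $i$, it performs $\mathrm{Compress}(g,\Gamma,j)$, where $\Gamma$ is the last cell of rank at least $j$.

**Accuracy.** A *block of rank $j$* consists of the batches numbered $i2^j+1,\dots,(i+1)2^j$ for some $i$. Ranks never increase along the list, and all cells have rank at least $j$ when such a block starts.

For a block $\mathcal B$ of rank $j$, let $\Gamma$ be the cell that contains its least position when $\mathcal B$ starts. Let $b$ be the right endpoint of $\Gamma$, and define $w$ by (A.1). We claim:

- the cells up to and including $\Gamma$ are unchanged during $\mathcal B$;
- the rank-$j$ compression that ends $\mathcal B$ is called with $\Gamma$;
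- immediately after that compression,
$$\Phi(g,\psi;(b,y])\le(j+1)\delta(y-b)+20w-4s(y)\qquad(b<y\le m).\tag{A.2}$$

For $j=0$ this follows from Lemma A.1. For $j\ge1$, apply the claim to the two halves of $\mathcal B$. Denote their least positions by $p_1,p_2$, their cells by $\Gamma_1,\Gamma_2$, and the right endpoints of these cells by $b_1,b_2$. We show that, just before the rank-$j$ compression,
$$\Phi(g,\psi;(b,y])\le j\delta(y-b)+10w.\tag{A.3}$$

If $p_2\le b_1$, then $\Gamma_2$ predates $\mathcal B$ and contains $\min\{p_1,p_2\}$. Thus $\Gamma_2=\Gamma$. The second half has parameter $w/2$ in (A.1), so its bound (A.2) gives (A.3).

If $p_2>b_1$, then $\Gamma_1=\Gamma$, and $\Gamma_2$ is a cell of rank $j-1$ produced by the first half. Put $s=|\Gamma_2|$. The two halves have parameters $w/2$ and $s/32$. On $(b,p_2]$ the second half changes neither $g$ nor $\psi$, which gives (A.3) for $y\le p_2$. For $y>p_2$, split $(b,y]$ at $p_2$ and $\min\{y,b_2\}$ to obtain
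$$\Phi(g,\psi;(b,y])\le\big[j\delta(p_2-b)+10w-4s\big]+3s+\big[j\delta\max\{0,y-b_2\}+\tfrac{20}{32}s\big].$$
This again gives (A.3).

In both cases all cells to the right of $\Gamma$ have rank $j-1$, so the rank-$j$ compression is called with $\Gamma$. Adding the bound of Lemma A.1 to (A.3) proves (A.2).

For the block of rank $J$ we have $b=0$ and $w=\gamma m/32$. Since $\int_0^y(\psi^2-g^2)\le m$, inequality (A.2) yields $|\int_0^y(g-\psi)|\le3\gamma m=\theta m$.

Now take two words of equal length that reach the same state, and pad both to length $2^J\beta$ with the ineffective write $(0,m)$. They produce the same $g$. Hence $2|F_\omega(y)-F_{\omega'}(y)|\le2\theta m$ for all $y$.

**Number of states.** After each batch, the list consists of the dummy followed by *segments*. Each segment is a nonempty initial part of the output of one compression, called with the cell just before it. The segment produced by a block is deleted no later than the end of its parent block. So there is at most one segment of each rank.

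No cell is longer than the dummy. Indeed, the first piece of a segment has a smaller scale than the preceding cell. A later piece of scale $s$ follows a complete piece of length at least $2s/\gamma$ inside $(0,m]$, so $s\le\gamma m/2$.

Along the list, the binary logarithm of the scale rises by one between consecutive pieces of a segment. On entering a segment it falls by $5$ plus the drop in rank. The falls total at most $6(J+1)$, and therefore so do the rises. The list thus has at most $7(J+1)$ pieces.

For each piece, specify its element of $\mathcal D$, its number of retained cells, and its rank. By (A.1), these data determine all scales and positions. The logarithm of the number of lists is therefore
$$O\big((J+1)(\ln|\mathcal D|+\ln L_0+\ln(J+2))\big)=O\big(\theta^{-1}(J+1)^{3/2}\big).$$

The net effect of a batch is given by at most $\beta$ increasing positions and one bit. It has at most $2\binom{m+1+\beta}{\beta}=\exp O(\theta^{-1}\ln(2+\theta m))$ values. The counter has $2^J\beta+1$ values. Multiplying these counts proves the proposition. ∎

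### A.4. Proof of Proposition 5.6

We feed the summary a random word and decode many independent signs from a single state.

**Parameters.** Put $J=\lfloor\log_8(\theta m)\rfloor$. Choose a power of two $\sigma$ and an integer $\nu$ such that
$$2^{-12}<J\sigma^2\le2^{-10},\qquad2^{-11}\sigma J/\theta<2^\nu\le2^{-10}\sigma J/\theta.$$
Then $\nu\ge2$. Put $G=2^{J+\nu}$ and $\Lambda=2^\nu J$. We have
$$G/\sigma\le m,\qquad2^\nu4^J\le m,\qquad\Lambda>2^{-17}J^{3/2}/\theta.$$
Let $W$ be the largest multiple of $1/\sigma$ with $GW\le m$, so that $GW>m/2$. *Site* $x\in[1;G]$ stands for $((x-1)W,xW]$. All dyadic intervals below lie in $(0,G]$. For $K=(l,r]$ and a function $g$, write $\nabla_Kg=g(l)+g(r)-2g((l+r)/2)$.

**Step 1: random content.** Give the dyadic intervals $K$ of levels $1,\dots,J$ independent uniform signs $\zeta_K$. Set $\rho(K)=1/2$ at level $J$ and proceed downwards. If $0<\rho(K)<1$, put $\rho(K^\pm)=\rho(K)\pm\sigma\zeta_K$. Otherwise call $K$ *frozen* and put $\rho(K^\pm)=\rho(K)$.

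All values are multiples of $\sigma$ in $[0,1]$. Since $\mathbb E(\rho(K)-1/2)^2\le J\sigma^2$,
$$\mathbb P(K\text{ is frozen})\le4J\sigma^2\le2^{-8}.\tag{A.4}$$
Let $\rho_x=\rho((x-1,x])$ and $F(y)=\sum_{x\le y}\rho_x$. If $K$ is not frozen, then $\nabla_KF=\sigma\zeta_K|K|$.

To *push* $x$ means to issue the writes $(1,(x-1)W)$ and $(0,(x-1+\rho_x)W)$.

**Step 2: random order of pushes.** Define $\mathrm{Fill}(I)$ for $I=(l,r]$ of level $j$ as follows.

- If $j=0$, push $r$.
- If $j\ge1$, run $\mathrm{Fill}(I^-)$ and then $\mathrm{Fill}(I^+)$. This is the *first pass*.
- If $j>\nu$, next toss a fair coin. On heads, choose $c$ uniformly from
$$C_I=\{l+i2^{j-\nu-1}:i\in[1;2^\nu]\}\subset I^-,$$
and run $\mathrm{Fill}$ on the maximal dyadic subintervals of $(c,r]$ from left to right. This is the *second pass*.

Identify a call with its address in the recursion tree. Each address has its own *toss*, consisting of the coin and $c$. The tosses are independent of one another and of the signs. Run $\mathrm{Fill}((0,G])$.

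A call on $I$ pushes exactly the sites in $I$, starting with $l+1$ and ending with $r$. It generates a call on every dyadic subinterval of $I$. The pushed sites $x_1,x_2,\dots$ satisfy $x_{t+1}\le x_t+1$. Hence the word $\omega_t$ formed by the first $t$ pushes satisfies $F_{\omega_t}(yW)=WF(y)$ for $y\in[0;x_t]$.

Let $P_j$ be the largest number of pushes in a call of level $j$. Then $P_\nu=2^\nu$ and $P_j\ge2P_{j-1}$. A second pass uses each lower level at most once, so $P_j\le4P_{j-1}$. The whole word therefore has at most $2^{\nu+1}4^J\le2m$ writes.

A call on $I$ is *intact* if no site of $I$ is pushed after it returns. An intact call of level above $\nu$ whose coin shows tails is *quiet*, and we then also call $I$ quiet. Only the last call on $I$ can be intact. The events that a given call occurs, is last on its interval, or is intact depend only on the tosses of its proper ancestors.

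We claim that, for $j\in[\nu+1;\nu+J]$,
$$\mathbb E\,\#\{\text{quiet intervals of level }j\}\ge G/2^{j+2}.\tag{A.5}$$
Suppose that the last call on an interval $I$ of level $j$ is not intact. Take a later push in $I$. Among the calls active at that push, take the deepest whose interval $I'$ strictly contains $I$.

No call on an interval containing $I$ starts after the last call on $I$, since it would generate another call on $I$. So the chosen call is the last call on $I'$, and its active child has an interval strictly inside $I$. That child belongs to the second pass, which forces $c$ to be an interior point of $I$.

Each $I'$ accounts in this way for at most one $I$ of level $j$, and only if its last call shows heads, which has probability $1/2$. There are fewer than $G/2^j$ intervals of level above $j$. On average, at least half the intervals of level $j$ therefore have an intact call. Such a call shows tails with probability $1/2$, and (A.5) follows.

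**Step 3: accumulated uncertainty.** For $q\in Q$ and $y\in[0;G]$, let $U_{t,q}(y)$ be the maximum of $F_\omega(yW)/W$ over all words of length $2t$ leading to $q$, or $0$ if there is none. These functions are not random. With $q_t$ the state after $\omega_t$, put
$$e_t(y)=U_{t,q_t}(y)-F(y)\in[0,2\theta G]\qquad(y\in[0;x_t]).$$
Appending the same write $(c,p)$ to two words changes the difference of their counts at $y$ into its former value at $\min\{y,p\}$. Applying this to $\omega_t$ and a maximizing word gives
$$e_{t+1}(y)\ge e_t(\min\{y,x_{t+1}-1\})\qquad(y\in[0;x_{t+1}]).\tag{A.6}$$

Let $t(x)$ be the last time at which $x$ is pushed. All later pushes exceed $x$. Put $z(x)=e_{t(x)}(x)$ and $z(0)=0$. By (A.6), $e_t(x)$ is nondecreasing for $t\ge t(x)$, and
$$z(x)\le e_t(x)\le z(x+1)\qquad\text{for }t(x)\le t<t(x+1).\tag{A.7}$$
Thus $z$ is nondecreasing and $z(G)\le2\theta G$.

Consider a call $v$ on an interval $I$ of level above $\nu$, and let $t_v$ be the end of its first pass. For $y\in C_I$, let $t'$ be the last push of $y$ up to time $t_v$, and put
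$$D_v(y)=e_{t_v}(y)-e_{t'}(y)\ge0.$$
Let $\bar D_v$ be the average of $D_v$ over $C_I$.

If $v$ is intact and shows heads with point $c$, then $t(c)$ lies in its first pass and $t(c+1)$ in its second. By (A.7), $D_v(c)\le z(c+1)-z(c)$. Moreover, $c$ determines $v$ as the deepest call containing both times. The sum of $D_v(c)$ over these calls is therefore at most $2\theta G$.

The toss of $v$ is independent of the pair formed by $D_v$ and the event that $v$ occurs and is intact. Heads and tails are equally likely, so taking expectations gives
$$\mathbb E\sum_{v\text{ quiet}}\bar D_v\le2\theta G.\tag{A.8}$$

**Step 4: decoding.** Choose $x\in[1;G]$ uniformly and independently. For each quiet $I$ with $x\in I^+$, take all dyadic $K\subset I^-$ of length $2^{-\nu}|I|$ except the leftmost. Let $\mathcal V$ be the set of these $K$. Their levels lie in $[1;J]$, and the endpoints and midpoint of each lie in the corresponding $C_I$.

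Given the tosses, each such $K$ belongs to $\mathcal V$ with probability $2^{\nu-1}|K|/G$. From (A.5),
$$|\mathcal V|\le\Lambda/2,\qquad\mathbb E|\mathcal V|\ge\tfrac J8(2^{\nu-1}-1)\ge\Lambda/32.$$

Guess $\zeta_K$ to be the sign of $\nabla_KU_{t(x),q_{t(x)}}$, with ties resolved as $+1$. Let $v$ be the quiet call on $I$. For $y\in C_I$ we have $t(y)<t(x)\le t_v$, and hence
$$0\le U_{t(x),q_{t(x)}}(y)-F(y)-z(y)\le D_v(y).$$
The guess for $K=(l,r]$ is thus correct unless one of the following holds:

- (a) $K$ is frozen;
- (b) $D_v(l)+D_v(r)+2D_v((l+r)/2)\ge\sigma|K|/2$;
- (c) $|\nabla_Kz|\ge\sigma|K|/2$.

We bound the expected number of $K\in\mathcal V$ of each type.

Type (a) contributes at most $2^{\nu-1}J\cdot2^{-8}=2^{-9}\Lambda$, by (A.4).

For type (b), the left sides belonging to one call sum to at most $2^{\nu+1}\bar D_v$. So at most $2^{\nu+2}\bar D_v/(\sigma|K|)$ of its intervals have this type. Weighting by $2^{\nu-1}|K|/G$ and using (A.8), the contribution is at most $2^{2\nu+2}\theta/\sigma\le2^{-8}\Lambda$.

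For type (c), put $\mu(K)=(z(r)-z(l))/|K|\ge0$ and $\eta_K=\nabla_Kz/|K|$. Then $\mu(K^\pm)=\mu(K)\pm\eta_K$, and $\mu$ has average at most $2\theta$ on every level. For $\chi(\mu)=1-e^{-\mu}$,
$$\chi(\mu)-\tfrac12\big(\chi(\mu+\eta)+\chi(\mu-\eta)\big)=e^{-\mu}(\cosh\eta-1)\ge\tfrac12e^{-\mu}\eta^2.$$
Telescoping over the dyadic tree gives
$$\sum_K\frac{|K|}G\cdot\frac{e^{-\mu(K)}\eta_K^2}2\le\chi(\mu((0,G]))\le2\theta.$$
With weights $|K|/G$, the intervals with $\mu(K)\le1$ and $|\eta_K|\ge\sigma/2$ have total weight at most $16e\theta/\sigma^2$. Those of levels $1,\dots,J$ with $\mu(K)>1$ have total weight at most $2\theta J$. Type (c) therefore contributes at most
$$2^{\nu-1}(16e\theta/\sigma^2+2\theta J)\le2^{17}\theta\Lambda\le2^{-9}\Lambda.$$

The expected number of wrong guesses is at most $\Lambda/128$. Writing $\hat\zeta_K$ for the guesses, we get
$$\mathbb E\sum_{K\in\mathcal V}\zeta_K\hat\zeta_K\ge\Lambda/32-\Lambda/64=\Lambda/64.$$

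Finally, condition on the tosses and on $x$. Then $\mathcal V$ and $t(x)$ are fixed, the signs remain independent and uniform, and the vector of guesses takes at most $|Q|$ values. The finite class lemma [Mas00] states that $\mathbb E\max_{a\in A}\sum_i\zeta_ia_i\le\sqrt{2k\ln|A|}$ for $A\subseteq\{\pm1\}^k$ and independent uniform signs. Hence $\Lambda/64\le\sqrt{\Lambda\ln|Q|}$, and
$$\ln|Q|\ge2^{-12}\Lambda\ge2^{-29}J^{3/2}/\theta.\qquad∎$$

### A.5. Proof of Theorem 5.1

Put $m=\Delta+1$ and $\theta=\varepsilon/C_2$, where $C_2\ge2$ is chosen below. Let $L$ be the least multiple of $m$ with $L\ge N$ and $\kappa e^{-\lambda L\tau}\le1/2$. Then $L\tau\le T_1:=2T+\lambda^{-1}\ln(2\kappa)$. Divide the steps into *slots* of $m$ steps and *frames* of $L$ steps.

**Network memory.** By (4.1), the inputs in the slot $[sm;(s+1)m-1]$ are determined by the $2m-1$ packets with indices $i\in[sm-N;sm-N+2m-2]$. For each $u\in\mathsf U$, convert packet $i$ into the write
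$$\big(\mathbf 1_{\{u_i=u\}},\ \min\{m,\max\{0,i+d_i-sm\}\}\big),$$
and feed it to a copy of the summary of Proposition 5.5. The final content on $(y,y+1]$ is $\mathbf 1_{\{v_{sm+y}=u\}}$. At most two slots are partly read at any time. Packets with negative index are read at initialization.

When a slot has been read completely, take a fixed word of length $2m-1$ that leads to the final state of its summary. Append the content of this word to a binary sequence associated with $u$ and the frame of the slot.

Of this sequence, store only a *record*. With $h=\lceil\theta L\rceil$ and partial sums $Y(t)$, the record consists of the current total and the numbers $\lfloor Y(ih)/h\rfloor$. Consecutive numbers differ by $0$ or $1$, so for a given length the record has at most $(L+1)2^{1/\theta}$ values. Two sequences with equal length and record have partial sums within $2(h-1)\le2\theta L$ of each other. Since $L\ge N$, only the current and the next frame need records.

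The *memory* $\mu$ after $k$ transitions consists of $k\bmod L$, the states of the unfinished summaries, and these records. The value $k\bmod L$ determines all word and sequence lengths.

Consider two runs with the same memory. Unread packets do not affect any step up to and including the present one, since all delays are at least $1$. Over any initial part of the current frame within these steps, the counts of each input in the two runs differ by at most $4\theta L$. Indeed, each slot contributes at most $2\theta m$, and the record contributes at most $2\theta L$.

For each reachable $\mu$, fix one run with that memory. Let $\upsilon_\mu$ be its plant input from the start of the current frame through the present step.

**The abstraction.** A state consists of $\mu$, the start-up countdown, the previous input, and a point $\hat x$ of a fixed $\theta$-net in $\mathsf D$. Initially $\hat x$ is a net point nearest to $x_0$. With $i=k\bmod L$, the output is $\xi_{\hat x\upsilon_\mu}(i\tau)$. When $i=L-1$, the next transition replaces $\hat x$ by a net point nearest to $\xi_{\hat x\upsilon_\mu}(L\tau)$. Ties are broken by a fixed rule.

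Let $E_r$ be the distance between $\hat x$ and the plant state at the start of frame $r$. By (A1) and Lemma 2.1(a),
$$E_0\le\theta,\qquad E_{r+1}\le\tfrac12E_r+(4C_1T_1+1)\theta.$$
Every output error is therefore at most $\big(2\kappa(4C_1T_1+1)+4C_1T_1\big)\theta$. Take this coefficient as $C_2$.

Relate the abstract and concrete states reached by the same labels from corresponding initial states. Related states enable the same labels, successors are unique, and outputs are within $\varepsilon$. So Definition 3.1 holds. The logarithm of the number of states is
$$O\big(\ln N+n\ln(1/\theta)+|\mathsf U|\,(\ln N+\theta^{-1}\ln^{3/2}(2+\theta m))\big)=O(\mathcal E(\varepsilon,N,\Delta)).\qquad∎$$

### A.6. Proof of Theorem 5.2

Let $Q$ be the set of reachable states of an $\varepsilon$-abstraction. Fix one successor for each state and enabled label. Start the NCS with $x_0=x^\circ$ and $u_{-1}=a_0$, and fix a related abstract initial state.

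Concrete successors are unique. By Definition 3.1(iii), the selected abstract run therefore exists for every enabled label sequence and stays related to the concrete run. Consequently:

$(\ast)$ *Two enabled label sequences leading to the same abstract state lead to plant states at distance at most $2\varepsilon$.*

Keep $d'$ constant and omit it. Begin with $N$ labels $(a_0,N)$, after which start-up is over. The plant rests at $x^\circ$ until $a_1$ is first applied. Let $T_0,c_0$ be as in Lemma 2.1(b), and take $\varepsilon_0$ small enough for the estimates below.

**First bound: $\ln|Q|\ge c\ln N$.** Continue with $(a_1,N)$ forever, and count steps from the first application of $a_1$. Suppose $|Q|\tau\le T_0/3$. The abstract run is periodic from some step $t_1<|Q|$ on, with period at most $|Q|$. So the state at $t_1$ recurs at a step $t_2$ with $2T_0/3<t_2\tau\le T_0$.

The plant state at step $t_1$ is also the state reached in $t_2$ steps by first applying $a_0$ for $t_2-t_1$ steps and then $a_1$. By Lemma 2.1(b), the plant states at $t_1$ and $t_2$ are at distance at least $c_0T_0/3>2\varepsilon$. This contradicts $(\ast)$. Hence $|Q|>T_0N/(3T)$, and the bound follows since $N\ge1/\varepsilon_0$.

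**Second bound: $\ln|Q|\ge c/\varepsilon$.** Let $h=\lceil3\varepsilon/(c_0\tau)\rceil$ and $r=\lfloor\min\{T_0,T\}/(h\tau)\rfloor$. Then $rh\le N$, and $r\ge c/\varepsilon$ because $\tau\le T\varepsilon$. Consider the $2^r$ continuations made of $r$ groups, each consisting of $h$ copies of $(a_0,N)$ or of $(a_1,N)$.

Suppose two of them reach the same state. Extend both by the same labels until the first group in which they differ has been applied. At that time $|R_{a_1}|$ equals its running maximum $h\tau$. The plant states then differ by at least $3\varepsilon$, contrary to $(\ast)$. Thus $|Q|\ge2^r$.

**Third bound.** Put
$$\theta=\frac{12\varepsilon}{c_0T_0}\le2^{-26},\qquad m=\Big\lfloor\frac\Delta3\min\Big\{1,\frac{T_0}T\Big\}\Big\rfloor.$$
If $\theta m<8$, then $\varepsilon\Delta$ is bounded by a constant and the first two bounds suffice. Assume $\theta m\ge8$. Put $P=2m+1$, so that $P\le3m\le\Delta$ and $P\tau\le T_0$.

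Period $i\ge0$ consists of the $P$ transitions starting at $k_i=N+iP$. Encode its write number $t\in[0;2m]$, say $(c,p)$, by the label
$$(a_c,\ N-m+p-t).$$
This delay lies in $[N-3m;N]$ and is admissible. The packet arrives at step $A_i+p$, where $A_i=k_i+N-m$.

Suppose every period ends with a write of value $0$. By (4.1), the plant input on steps $[A_i;A_i+m-1]$ is then given by the content of the word of period $i$, with $c$ read as $a_c$. The input is $a_0$ on the remaining steps before $A_{i+1}$.

From any abstract state reached at the start of a period, this encoding defines an automaton on words of at most $2m$ writes. Its state is the abstract state together with the counter $t$, so it has at most $P|Q|$ states. We claim that one of these automata is an $(m,\theta)$-summary.

Suppose not. From each such starting state there are then two words of equal length, at most $2m$, that reach the same abstract state and whose counts differ somewhere by more than $\theta m$. Let $y$ be an integer at which the absolute difference is largest. Append $(0,y)$ to both words until their length is $P$. After naming them suitably, the resulting words $\omega^\pm$ reach the same state and satisfy
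$$F_{\omega^+}(m)-F_{\omega^-}(m)=\max_{y'}|F_{\omega^+}(y')-F_{\omega^-}(y')|>\theta m.$$

Choose such pairs successively for $r=\lfloor T_0/(P\tau)\rfloor\ge1$ periods. Let one run use all the words $\omega^+$ and another all the words $\omega^-$. Extend both by $(a_0,N)$ up to time $A_r\tau$. The two runs end in the same abstract state.

Both plants are at $x^\circ$ at time $A_0\tau$, and $(A_r-A_0)\tau\le T_0$. At time $A_r\tau$, the quantity $|R_{a_1}|$ equals its running maximum and exceeds
$$r\theta m\tau\ge\theta rP\tau/3\ge\theta T_0/6.$$
By Lemma 2.1(b), the plant states differ by more than $2\varepsilon$. This contradicts $(\ast)$ and proves the claim.

Proposition 5.6 now gives
$$\ln|Q|+\ln P\ge2^{-29}\theta^{-1}\lfloor\log_8(\theta m)\rfloor^{3/2}\ge c\,\varepsilon^{-1}\ln^{3/2}(2+\varepsilon\Delta),$$
because $\theta m\ge8$ and $\theta m$ is at least a constant multiple of $\varepsilon\Delta$. By the first bound, $\ln P\le\ln N=O(\ln|Q|)$. Combining the bounds proves the theorem. ∎

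### A.7. Proof of Corollary 5.3

The first two bounds in A.6 use only the constant delay $N$, so they hold for the in-order NCS.

For the upper bound, modify A.5 by storing the previous label and dropping the summaries. When packet $k$ is read, the inputs $v_t=u_{k-1}$ for $k-1+d_{k-1}\le t<k+d_k$ become final. Append them directly to the records, which initially contain the $N$ inputs $u_{-1}$.

The clock and the stored label determine the lengths of the recorded sequences. After $k$ transitions the records cover all steps of the current frame before $k$. They also cover step $k$ unless $d_{k-1}=1$, in which case $v_k=u_{k-1}$ is stored. The accuracy argument of A.5 therefore applies unchanged, and the logarithm of the number of states is $O(\ln N+\varepsilon^{-1})$. ∎
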